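# A SQUARED LOGARITHM IS NECESSARY AND SUFFICIENT FOR MAKING THE GRADIENT OF THE MOREAU-YOSIDA REGULARIZATION SMALL IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on the Moreau-Yosida regularization stop when its gradient is small. We determine how many subgradient evaluations this requires when inner iterations are counted and the dimension is unrestricted. For convex $G$-Lipschitz functions with a minimizer within distance $R$ of the starting point, and for regularization parameter $\lambda$, a gradient of norm $\varepsilon$ costs $\Theta\big((G/\varepsilon)^2\log^2(R/(\lambda\varepsilon))\big)$ evaluations, provided that $G/\varepsilon$ and $R/(\lambda\varepsilon)$ exceed absolute constants. The lower bound holds for randomized methods with exact values and subgradients. The upper bound is attained by a method that stores three vectors and accepts stochastic subgradients. For convex functions with an $L$-Lipschitz gradient and a stochastic gradient oracle of variance $\sigma^2$, we show that the noise term in the complexity of making the gradient small has order $(\sigma/\varepsilon)^2\log^2(LR/\varepsilon)$, again when $\sigma/\varepsilon$ and $LR/\varepsilon$ exceed absolute constants. This closes the gap between the first and third powers of the logarithm left by Foster, Sekhari, Shamir, Srebro, Sridharan and Woodworth.

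*2020 Mathematics Subject Classification.* Primary: 90C25, 90C60; Secondary: 90C15, 65K05.

*Key words and phrases.* Nonsmooth convex optimization, Moreau-Yosida regularization, oracle complexity, lower bound, stochastic gradient.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and need not be differentiable. For $\lambda>0$, its Moreau-Yosida regularization is

$$F_\lambda(x)=\min_{z\in\mathbb R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}. \tag{2}$$

If $p_\lambda(x)$ denotes the minimizer in (2), then

$$g_\lambda(x):=\nabla F_\lambda(x)=\frac{x-p_\lambda(x)}{\lambda}\in\partial f(p_\lambda(x)). \tag{3}$$

Thus $\|g_\lambda(x)\|\le\varepsilon$ places $x$ within distance $\lambda\varepsilon$ of a point that has a subgradient of norm at most $\varepsilon$.

Many algorithms for (1) apply a smooth method to $F_\lambda$ and stop when an approximation of $g_\lambda$ is small. Examples are the proximal Newton method of Fukushima and Qi [9], the BFGS method of Rauf and Fukushima [21], the conjugate gradient method of Yuan, Wei and Li [23], and the scaled memoryless BFGS method of Ou and Zhou [19]. Each outer iteration needs an approximation of $p_\lambda$, which is obtained from an inner procedure such as that of [8]. The convergence theorem of [19] does not count the work of this procedure, and that paper closes by asking for ways to reduce it. Behind this lies a basic question: how many subgradients must be evaluated, in total, before the stopping test can be met?

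For function values the corresponding answer is the classical $\Theta((GR/\varepsilon)^2)$ of Nemirovski and Yudin [17]. Linear rates are available under further structure, such as sharpness [11] or piecewise smoothness with growth [16], and sharp semismooth problems even admit superlinear rates [4]. For small gradients, the standard tool is regularization [18]. Allen-Zhu [1] introduced a recursive form of it for smooth stochastic problems. Davis and Drusvyatskiy [6] adapted it to $g_\lambda$ and obtained a bound of order $\varepsilon^{-2}\log^3(1/\varepsilon)$, the other parameters being fixed. For an $L$-Lipschitz gradient and noise variance $\sigma^2$, Foster et al. [7] proved the bounds

$$\Omega\Big(\sqrt{\tfrac{LR}{\varepsilon}}+\tfrac{\sigma^2}{\varepsilon^2}\log\tfrac{LR}{\varepsilon}\Big)\quad\text{and}\quad O\Big(\sqrt{\tfrac{LR}{\varepsilon}}\log\tfrac{LR}{\varepsilon}+\tfrac{\sigma^2}{\varepsilon^2}\log^3\tfrac{LR}{\varepsilon}\Big). \tag{4}$$

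The logarithm in their lower bound comes from noisy binary search on a line [14]. For smooth problems without noise, Lan, Ouyang and Zhang [15] removed the logarithm from recursive regularization. To our knowledge, the correct power of the logarithm has remained unknown in both the nonsmooth and the stochastic setting.

We show that the power is two. The following results hold when the dimension is unrestricted and a minimizer lies within distance $R$ of the starting point.

* Let $f$ be $G$-Lipschitz, $\varepsilon\le G/512$ and $R/(\lambda\varepsilon)\ge256$. The worst-case number of oracle calls needed for $\mathbb E\|g_\lambda(\hat x)\|\le\varepsilon$ is
$$\Theta\Big(\frac{G^2}{\varepsilon^2}\log^2\frac{R}{\lambda\varepsilon}\Big).$$
It has this order for deterministic and for randomized methods with an exact oracle, and also with a stochastic oracle (Theorems 4.2 and 5.6).

* Let $\nabla f$ be $L$-Lipschitz and $LR/\varepsilon\ge2^{46}$. With stochastic gradients of variance $\sigma^2$, the number needed for $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ is
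$$\Theta\Big(\sqrt{\frac{LR}{\varepsilon}}+\frac{\sigma^2}{\varepsilon^2}\log^2\frac{LR}{\varepsilon}\Big).$$
We prove the upper bound and the lower bound for the second term (Theorems 4.3 and 5.8). The lower bound for the first term is the one in (4).

One consequence is that no method approaches the set of $\varepsilon$-stationary points at a dimension-free linear rate, even when $\varepsilon$ is a small fixed fraction of $G$. The best guaranteed distance after $N$ calls is $R\exp(-\Theta(\varepsilon\sqrt N/G))$ (Corollary 5.7).

The upper bounds use a geometric sequence of regularization parameters, as in [1, 6, 7, 15]. The gain comes from the fact that the errors of the stages add in squares. With $m$ stages of $T_j$ calls each, one needs $\sum_jG^2/T_j\lesssim\varepsilon^2$, which costs about $m^2G^2/\varepsilon^2$ calls. Our main contribution is to show that no method avoids this accumulation. The proof uses a new convex function whose nearly stationary points obey an energy inequality along a chain of coordinates. The ways in which the chain is hidden are standard: the resisting oracle [17], random rotations [3, 22], and an oracle that answers only with small probability [2].

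Section 2 fixes the oracle model and collects some estimates. The method is stated in Section 3 and analyzed in Section 4. Section 5 proves the lower bounds, and Section 6 contains concluding remarks.

Norms are Euclidean, $\mathbf 1$ is the vector of ones, and $\partial f$ is the convex subdifferential. We write $g_\lambda^f$ when the function must be indicated.

## 2. Preliminaries

We take the origin as the starting point and consider two settings.

**A.** The function $f$ is convex and $G$-Lipschitz, and it has a minimizer of norm at most $R$. At $x$, the oracle returns a random vector $s$ with $\mathbb Es\in\partial f(x)$ and $\mathbb E\|s\|^2\le G^2$.

**B.** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer of norm at most $R$. At $x$, the oracle returns a random vector $s$ with $\mathbb Es=\nabla f(x)$ and $\mathbb E\|s-\nabla f(x)\|^2\le\sigma^2$.

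Each call uses fresh randomness. The *exact oracle* returns $f(x)$ and the element of $\partial f(x)$ of least norm. A *method with $N$ calls* chooses query points $x^1,\dots,x^N$ and an output $\hat x=x^{N+1}$. Each of these points is a measurable function of the earlier answers and of a random seed. There is no restriction on memory, on arithmetic, or on the location of the queries.

The first proposition is standard; see [13].

**Proposition 2.1.** *The function $F_\lambda$ is convex and has the same minimizers as $f$. Its gradient is given by (3) and is $1/\lambda$-Lipschitz. If $f$ is $G$-Lipschitz, then $\|g_\lambda(x)\|\le G$ for all $x$.*

**Proposition 2.2.** *Let $x\in\mathbb R^n$ and $\lambda>0$.*

*(1) If $v\in\partial f(y)$, then*
$$\|g_\lambda(x)\|^2\le\|v\|^2+\frac{\|x-y\|^2}{\lambda^2}. \tag{5}$$

*(2) The norm $\|g_\lambda(x)\|$ is nonincreasing in $\lambda$.*

*(3) If $\tilde f$ is convex and $f-\omega\le\tilde f\le f$, then $\|g^{\tilde f}_\lambda(x)-g^f_\lambda(x)\|\le\sqrt{2\omega/\lambda}$.*

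*Proof.* (1) Put $g=g_\lambda(x)$ and $d=(x-y)/\lambda$. Monotonicity of $\partial f$ gives $\langle g-v,d-g\rangle\ge0$. Hence
$$\|g\|^2-\|v\|^2+\|g-v\|^2=2\langle g-v,g\rangle\le2\langle g-v,d\rangle\le\|g-v\|^2+\|d\|^2 .$$

(2) Let $\lambda<\mu$, $a=g_\lambda(x)$ and $b=g_\mu(x)$. Monotonicity gives $\langle a-b,\mu b-\lambda a\rangle\ge0$. By the Cauchy-Schwarz inequality, $(\|a\|-\|b\|)(\lambda\|a\|-\mu\|b\|)\le0$. This excludes $\|a\|<\|b\|$.

(3) The proximal point of $\tilde f$ solves (2) for $f$ up to an error $\omega$. By strong convexity, it lies within $\sqrt{2\lambda\omega}$ of $p_\lambda(x)$. This is the error estimate of [9]. $\square$

In Setting B we use the following result of Ghadimi and Lan [10] on their accelerated stochastic approximation method AC-SA.

**Proposition 2.3.** *Let $Q$ be $\mu$-strongly convex, with $L'$-Lipschitz gradient and minimizer $z^*$. Given unbiased gradients of variance at most $\sigma^2$, AC-SA started at $z^0$ returns after $T$ calls a point $z$ with*
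$$\mathbb EQ(z)-Q(z^*)\le\frac{2L'\|z^0-z^*\|^2}{T^2}+\frac{8\sigma^2}{\mu T}.$$

## 3. New method

The method is an inexact proximal point iteration. Its parameter starts at a large value and is halved until it reaches $\lambda$.

**Algorithm 3.1**

**Step 0.** Choose $\lambda>0$ and positive integers $m,T_0,\dots,T_{m-1}$. Set $x_0=0$, $\lambda_0=2^m\lambda$ and $j:=0$.

**Step 1.** Compute an approximation $x_{j+1}$ of $p_{\lambda_j}(x_j)$ with $T_j$ oracle calls, using the procedure below.

**Step 2.** Set $\lambda_{j+1}=\lambda_j/2$ and $j:=j+1$. If $j=m$, return $x_m$. Otherwise go to Step 1.

**Procedure for Step 1.** In Setting A, put $z^0=x_j$. For $i=0,\dots,T_j-1$, call the oracle at $z^i$ to obtain $s^i$, and set

$$z^{i+1}=x_j-\frac{\lambda_j}{i+1}\sum_{t=0}^{i}s^t. \tag{6}$$

Return $x_{j+1}=z^{T_j}$. In Setting B, run AC-SA from $x_j$ for $T_j$ calls on the function $f+\|\cdot-x_j\|^2/(2\lambda_j)$.

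**Remark 3.1.** The inner procedure of [8, 19] also has the form "center minus $\lambda$ times a convex combination of subgradients", with weights given by a quadratic program. In (6) the weights are equal. Only $x_j$, the sum of the subgradients and the current point are stored, and no function values are used.

## 4. Convergence analysis

Write $p_j=p_{\lambda_j}(x_j)$ and $v_j=g_{\lambda_j}(x_j)$. These vectors appear only in the analysis. Apply (5) first with $y$ a minimizer and $v=0$, and then with $(y,v)=(p_j,v_j)$. This gives

$$\|v_0\|\le\frac R{\lambda_0},\qquad\|v_{j+1}\|^2\le\|v_j\|^2+\frac{4\|x_{j+1}-p_j\|^2}{\lambda_j^2}. \tag{7}$$

The next estimate is the usual one for strongly convex stochastic approximation; compare [20].

**Lemma 4.1.** *In Setting A, $\mathbb E\big[\|x_{j+1}-p_j\|^2\mid x_j\big]\le4\lambda_j^2G^2/T_j$.*

*Proof.* Condition on $x_j$ and put $e_i=i(z^i-p_j)$. Since $x_j-p_j=\lambda_jv_j$, formula (6) gives $e_0=0$ and
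$$e_{i+1}=e_i-\lambda_j(s^i-v_j).$$
Given the past, the mean of $s^i$ belongs to $\partial f(z^i)$, while $v_j\in\partial f(p_j)$. Hence $\mathbb E\langle e_i,s^i-v_j\rangle\ge0$ by monotonicity. Also $\mathbb E\|s^i-v_j\|^2\le4G^2$. It follows that $\mathbb E\|e_{T_j}\|^2\le4\lambda_j^2G^2T_j$. Divide by $T_j^2$. $\square$

**Theorem 4.2.** *In Setting A, let $0<\varepsilon\le G$ and $\Lambda=R/(\lambda\varepsilon)\ge1$. Take*
$$m=\lceil\log_2(2\Lambda)\rceil,\qquad T_j=\lceil32mG^2/\varepsilon^2\rceil .$$
*Then Algorithm 3.1 makes at most $33m^2G^2/\varepsilon^2$ calls, and $\mathbb E\|g_\lambda(x_m)\|^2\le\varepsilon^2$. If the oracle returns true subgradients, then $\|g_\lambda(x_m)\|\le\varepsilon$.*

*Proof.* We have $\lambda_m=\lambda$ and $\lambda_0\ge2R/\varepsilon$. By (7) and Lemma 4.1,
$$\mathbb E\|v_m\|^2\le\frac{\varepsilon^2}4+\sum_{j<m}\frac{16G^2}{T_j}\le\frac{3\varepsilon^2}4 .$$
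With true subgradients, the same estimates hold without expectations. The number of calls is $mT_0$. $\square$

**Theorem 4.3.** *In Setting B, let $\Lambda=LR/\varepsilon\ge2$. Take $\lambda=1/L$ and*
$$m=\lceil\log_2(8\Lambda)\rceil,\qquad T_j=\big\lceil8(j+1)2^{(m-j)/2}+1024\,m\sigma^2/\varepsilon^2\big\rceil .$$
*Then Algorithm 3.1 makes $O\big(\sqrt\Lambda+(\sigma/\varepsilon)^2\log^2\Lambda\big)$ calls, and $\mathbb E\|\nabla f(x_m)\|^2\le\varepsilon^2$.*

*Proof.* Apply Proposition 2.3 with $\mu=1/\lambda_j$ and $L'=L+1/\lambda_j$. The initial distance is $\|x_j-p_j\|=\lambda_j\|v_j\|$. By strong convexity,
$$\mathbb E\Big[\frac{4\|x_{j+1}-p_j\|^2}{\lambda_j^2}\,\Big|\,x_j\Big]\le\frac{16(L\lambda_j+1)}{T_j^2}\|v_j\|^2+\frac{64\sigma^2}{T_j}\le\frac{\|v_j\|^2}{2(j+1)^2}+\frac{\varepsilon^2}{16m},$$
where we used $L\lambda_j+1\le2^{m-j+1}$. Now $\prod_{j\ge0}\big(1+\frac1{2(j+1)^2}\big)<3$ and $\|v_0\|\le\varepsilon/8$. Thus (7) gives
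$$\mathbb E\|v_m\|^2\le3\Big(\frac{\varepsilon^2}{64}+\frac{\varepsilon^2}{16}\Big)\le\frac{\varepsilon^2}4 .$$
Since $v_m=\nabla f(p_m)$, we have $\|\nabla f(x_m)\|\le\|v_m\|+L\|x_m-p_m\|=2\|v_m\|$. Finally, $\sum_jT_j=O(2^{m/2}+m^2\sigma^2/\varepsilon^2)$. $\square$

## 5. Lower bounds

Fix an even integer $K\ge2$ and a number $\gamma\in(0,1/2]$. Put

$$r=\sqrt K,\qquad\theta=\gamma/r,\qquad\delta=16^{-\gamma r}. \tag{8}$$

We first construct a function on $\mathbb R^K$ such that every point with a subgradient of norm at most $\gamma$ has all its coordinates at least $\delta$. The essential feature is that the exponent in $\delta$ grows like $\sqrt K$ rather than like $K$. We then hide the coordinates, so that an oracle call reveals only one of them.

### 5.1. A worst-case function

Since $\theta\le1/2$, there is an $a_*\in[0,\pi/2)$ with $\theta/\cos^2a_*=1/2$. Define $\psi(a)=\theta\tan a$ on $[0,a_*]$, and continue $\psi$ to $[a_*,\infty)$ as an affine function of slope $1/2$. Then $\psi$ is convex, increasing and continuously differentiable, and

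$$\psi(0)=0,\qquad\psi'=\min\Big\{\frac12,\ \theta+\frac{\psi^2}\theta\Big\},\qquad0.7<\frac{3-\pi/2}2\le\psi(3)\le\frac32. \tag{9}$$

The set
$$C=\{(a,b):0\le a\le3,\ \psi(a)\le b\le3\}$$
is compact and convex, and it contains $(0,0)$. For $z=(a_k,b_k)_{k=1}^K\in C^K$ and $y\in\mathbb R^K$, let

$$\ell_z(y)=\sum_{k=1}^K\big[a_k(y_{k-1}-y_k)-b_ky_{k-1}\big],\qquad\text{where }y_0:=1. \tag{10}$$

This expression is linear in $z$ and affine in $y$. Its gradient $v(z)$ with respect to $y$ has the entries

$$v_k(z)=a_{k+1}-b_{k+1}-a_k,\qquad\text{where }a_{K+1}=b_{K+1}:=0. \tag{11}$$

For $0\le j\le K$, let $z^{[j]}$ be obtained from $z$ by replacing the pairs with index $k>j$ by $(0,0)$. Define

$$Z=\{z\in C^K:\|v(z)\|\le1\},\qquad\varphi_j(y)=\max_{z\in Z}\ell_{z^{[j]}}(y),\qquad\varphi=\max_{0\le j\le K}\varphi_j. \tag{12}$$

The constraint in $Z$ keeps the Lipschitz constant independent of $K$. The truncations will allow the oracle to reveal one coordinate at a time.

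**Lemma 5.1.** *Each $\varphi_j$ is convex and $4$-Lipschitz, and it depends only on $y_1,\dots,y_j$. Moreover, $\varphi_0=0$, $\varphi\ge0$ and $\varphi(\mathbf 1)=0$.*

*Proof.* For $z\in Z$ and $j\ge1$,
$$v(z^{[j]})=(v_1(z),\dots,v_{j-1}(z),-a_j,0,\dots,0).$$
This vector has norm at most $\sqrt{10}$. Also $z^{[0]}=0$ and $\ell_{z^{[j]}}(\mathbf 1)=-\sum_{k\le j}b_k\le0$. $\square$

**Lemma 5.2.** *If $v\in\partial\varphi(y)$ and $\|v\|\le\gamma$, then $y_k\ge\delta$ for $k=1,\dots,K$.*

*Proof.* The proof has three parts.

*Multipliers.* The function $\varphi$ is the maximum of $\ell_z$ over the compact subset $\{z^{[j]}:z\in Z,\ 0\le j\le K\}$ of $C^K$, and this subset contains $Z$. Hence $v$ is a convex combination of gradients of active functions $\ell_z$. By linearity in $z$, there is a $z=(a_k,b_k)\in C^K$ with
$$v=v(z),\qquad\ell_z(y)=\varphi(y)\ge\max_{z'\in Z}\ell_{z'}(y).$$
Let $z'\in C^K$. Since $\|v(z)\|<1$, the point $z+t(z'-z)$ belongs to $Z$ for small $t>0$. It follows that $\ell_{z'}(y)\le\ell_z(y)$. So $z$ is a maximizer over the whole product $C^K$, which means that for every $k$

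$$(a_k,b_k)\ \text{maximizes}\ a(y_{k-1}-y_k)-by_{k-1}\ \text{over }(a,b)\in C. \tag{13}$$

*Energy inequality.* Put $\beta_k=\psi(a_k)$, so that $\beta_{K+1}=0$. By (11) and $b_{k+1}\ge\beta_{k+1}$,

$$0\le a_k\le a_{k+1}-\beta_{k+1}+|v_k|,\qquad k=1,\dots,K. \tag{14}$$

The function $a-\psi(a)$ is increasing, so (9) and (14) give

$$a_k\le3-\psi(3)+\gamma<3. \tag{15}$$

Let $\Psi(a)=\int_0^a\psi$. This function is increasing on $[0,\infty)$, and its derivative is $1$-Lipschitz. By (14),
$$\begin{aligned}\Psi(a_k)&\le\Psi(a_{k+1})+\beta_{k+1}(|v_k|-\beta_{k+1})+\tfrac12(|v_k|-\beta_{k+1})^2\\&=\Psi(a_{k+1})+\tfrac12(v_k^2-\beta_{k+1}^2).\end{aligned}$$
Sum over $k$, and use $\Psi(a_{K+1})=0$ and $\Psi(a_1)\ge\int_0^{a_1}\psi\psi'=\beta_1^2/2$. We obtain

$$\sum_{k=1}^K\beta_k^2\le\|v\|^2\le\gamma^2. \tag{16}$$

*Decay of the coordinates.* Suppose that $y_{k-1}>0$, which holds for $k=1$. By (13), $b_k=\psi(a_k)$, and $a_k$ maximizes $a(y_{k-1}-y_k)-\psi(a)y_{k-1}$ on $[0,3]$. By (15), the right derivative of this function at $a_k$ is nonpositive. Therefore
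$$y_k\ge(1-\psi'(a_k))\,y_{k-1}\ge4^{-\psi'(a_k)}\,y_{k-1}>0,$$
because $1-t\ge4^{-t}$ on $[0,1/2]$. By induction, this holds for every $k$. Finally, (9), (16) and (8) give
$$\sum_{k=1}^K\psi'(a_k)\le K\theta+\frac{\gamma^2}\theta=2\gamma r .$$
Hence $y_k\ge4^{-2\gamma r}=\delta$. $\square$

### 5.2. Hiding the coordinates

Let $U$ be an $n\times K$ matrix with orthonormal columns $u_1,\dots,u_K$. Put

$$\lambda_*=\frac{2\delta r}\gamma,\qquad\eta=\frac{\gamma\delta}{256\,r},\qquad\kappa=\frac\eta{12}. \tag{17}$$

On $\mathbb R^n$ define $w(x)=8(\|x\|-2r)$ and

$$h(x)=\max\{w(x),\varphi(U^Tx)\},\qquad h_j(x)=\max\Big\{w(x),\ \max_{0\le i\le j}\big(\varphi_i(U^Tx)-\eta i\big)\Big\}. \tag{18}$$

The hard function is $h_K$. The term $w$ makes distant queries uninformative, and the offsets $\eta i$ make the construction stable under small perturbations.

By Lemma 5.1, the functions in (18) have the following properties.

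* They are convex, nonnegative and $8$-Lipschitz.
* They vanish at $x^*=U\mathbf 1$, which has norm $r$.
* The function $h_j$ depends on $U$ only through $u_1,\dots,u_j$, and $h-\eta K\le h_K\le h$.
* They all coincide with $w$ on $\{\|x\|>5r\}$, because $\varphi(U^Tx)\le4(\|x\|+r)$.

For $1\le j\le K$, call a point $x$ *$j$-blind* if either $\|x\|>6r$ or $|\langle u_i,x\rangle|\le\kappa$ for all $i\ge j$.

**Lemma 5.3.** *If $x$ is $(K/2+1)$-blind and $0<\lambda\le\lambda_*$, then $\|g^{h_K}_\lambda(x)\|>\gamma/16$.*

*Proof.* We first show that

$$v'\in\partial h(y)\ \text{ and }\ \|v'\|\le\gamma/8\quad\Longrightarrow\quad\langle u_k,y\rangle\ge\delta\ \text{ for all }k. \tag{19}$$

If $w(y)<h(y)$, this follows directly from Lemma 5.2. Otherwise $w(y)\ge0$, so $\|y\|\ge2r$, and
$$v'=(1-t)Uv+8t\,y/\|y\|\quad\text{with }t\in[0,1],\ v\in\partial\varphi(U^Ty).$$
Since $\mathbf 1$ minimizes $\varphi$, we have $\langle Uv,y-x^*\rangle\ge0$. Moreover,
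$$\langle y/\|y\|,\,y-x^*\rangle\ge\|y\|-r\ge\|y-x^*\|/3 .$$
Thus $8t\le3\|v'\|$, and in particular $t\le1/2$. It follows that $\|v\|\le2(\|v'\|+8t)\le8\|v'\|\le\gamma$. Lemma 5.2 now gives (19).

Let $g=g^h_{\lambda_*}(x)$ and $y=x-\lambda_*g$, so that $g\in\partial h(y)$. Suppose that $\|g\|\le\gamma/8$. Then $\|x-y\|\le\delta r/4$. If $\|x\|>6r$, then $\|y\|>5r$ and $\|g\|=8$, a contradiction. Otherwise $|\langle u_i,x\rangle|\le\kappa\le\delta/2$ for $K/2$ indices $i$. By (19),
$$\|x-y\|\ge(\delta/2)\sqrt{K/2}>\delta r/4,$$
again a contradiction. So $\|g\|>\gamma/8$.

By Proposition 2.2(3) and (17),
$$\|g^{h_K}_{\lambda_*}(x)-g\|\le\sqrt{2\eta K/\lambda_*}=\gamma/16 .$$
This proves the lemma for $\lambda=\lambda_*$. Proposition 2.2(2) extends it to smaller $\lambda$. $\square$

For the smooth case, let $H_j$ be the Moreau-Yosida regularization of $h_j$ with parameter $\kappa/16$. It too depends only on $u_1,\dots,u_j$.

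**Lemma 5.4.** *If $x$ is $j$-blind, then $h_K=h_j$ and $H_K=H_j$ in a neighborhood of $x$.*

*Proof.* We show that $h_K(x')=h_j(x')$ whenever $\|x'-x\|\le\kappa$. If $\|x\|>6r$, both values equal $w(x')$. Otherwise $y=U^Tx'$ satisfies $|y_k|\le2\kappa$ for all $k\ge j$. On $C$ we have $|a-b|\le3$ and $|a|\le3$. So, for $i>j$ and $z\in Z$,
$$\ell_{z^{[i]}}(y)-\ell_{z^{[j]}}(y)=\sum_{k=j+1}^i\big[(a_k-b_k)y_{k-1}-a_ky_k\big]\le12\kappa(i-j)=\eta(i-j).$$
Hence $\varphi_i(y)-\eta i\le\varphi_j(y)-\eta j$, and the indices $i>j$ do not affect the maximum in (18).

Now let $\|x'-x\|\le\kappa/4$. By Proposition 2.1, the proximal point that defines $H_K(x')$ lies within $8\kappa/16$ of $x'$. It is therefore in the interior of the ball on which $h_K=h_j$. Thus it is a local minimizer, and hence the global minimizer, in the problem that defines $H_j(x')$. So $H_K(x')=H_j(x')$. $\square$

**Lemma 5.5.** *Apply a method with $K/2$ calls to $h_K$, or to $H_K$, with the exact oracle.*

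*(1) If the method is deterministic and $n\ge3K/2+1$, there is a $U$ for which its output is $(K/2+1)$-blind.*

*(2) If $n\ge K+144K^3/\kappa^2$ and $U$ is uniformly distributed, independently of the seed, then the output is $(K/2+1)$-blind with probability at least $3/4$.*

*Proof.* Consider an auxiliary run in which the $t$-th query is answered with $h_t$ (respectively $H_t$). Denote its queries and its output by $\tilde x^1,\dots,\tilde x^{K/2+1}$. The point $\tilde x^t$ depends only on the seed and on $u_1,\dots,u_{t-1}$. If every $\tilde x^t$ is $t$-blind, then Lemma 5.4 and induction on $t$ show that the auxiliary run is the true run. It therefore suffices to make every $\tilde x^t$ $t$-blind.

(1) Choose the columns in order. Take $u_i$ orthogonal to the earlier columns and to all $\tilde x^t$ with $t\le\min\{i,K/2+1\}$. These are at most $3K/2$ linear conditions.

(2) Condition on the seed and on $u_1,\dots,u_{t-1}$. For $i\ge t$, the vector $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n-K$. If $\|\tilde x^t\|\le6r$, Chebyshev's inequality gives
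$$\mathbb P\big(|\langle u_i,\tilde x^t\rangle|>\kappa\big)\le\frac{36K}{(n-K)\kappa^2}.$$
There are at most $K^2$ pairs $(t,i)$, so the total probability of failure is at most $1/4$. $\square$

### 5.3. Complexity bounds

For $\alpha,\tau>0$ and $f(x)=\alpha\tau h_K(x/\tau)$, a change of variables in (2) gives

$$g^f_\lambda(x)=\alpha\,g^{h_K}_{\alpha\lambda/\tau}(x/\tau). \tag{20}$$

A method for $f$ is, after this change of scale, a method for $h_K$.

**Theorem 5.6.** *Let $0<\varepsilon\le G/512$, $\Lambda=R/(\lambda\varepsilon)\ge256$ and*
$$1\le N\le2^{-23}\,\frac{G^2}{\varepsilon^2}\log_2^2\Lambda .$$

*(1) Let $n\ge3N+1$. For every deterministic method with $N$ calls of the exact oracle, there is a convex $G$-Lipschitz function on $\mathbb R^n$, with a minimizer of norm $R$, for which $\|g_\lambda(\hat x)\|>2\varepsilon$.*

*(2) Let $n$ be sufficiently large in terms of $N$ and $\varepsilon/G$. For every randomized method with $N$ calls of the exact oracle, there is such a function for which $\|g_\lambda(\hat x)\|>2\varepsilon$ with probability at least $3/4$. In particular, $\mathbb E\|g_\lambda(\hat x)\|>\varepsilon$.*

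*Proof.* Take $K=2N$, $\gamma=256\varepsilon/G$, $\alpha=G/8$ and $\tau=R/r$. The function $f(x)=\alpha\tau h_K(x/\tau)$ is convex and $G$-Lipschitz, and it has a minimizer of norm $R$. The bound on $N$ gives $\gamma r\le\frac18\log_2\Lambda$. Therefore
$$\delta\ge\Lambda^{-1/2}\ge16/\Lambda .$$
Consequently
$$\frac{\alpha\lambda}\tau=\frac{G\lambda r}{8R}=\frac{32\,r}{\gamma\Lambda}\le\frac{2\delta r}\gamma=\lambda_* .$$
If $\hat x/\tau$ is $(K/2+1)$-blind, then (20) and Lemma 5.3 give $\|g^f_\lambda(\hat x)\|>\alpha\gamma/16=2\varepsilon$. Both statements now follow from Lemma 5.5. In (2), averaging over $U$ yields one fixed matrix for which the probability over the seed is at least $3/4$. $\square$

**Remark 5.1.** The hard functions have bounded level sets, as assumed in [19]. Suppose that a deterministic method of the kind considered there solves (2) to accuracy $\lambda\varepsilon^2/2$ and finds an approximate gradient of norm at most $\varepsilon$. The true gradient then has norm at most $2\varepsilon$. So Theorem 5.6 bounds its total number of subgradient evaluations from below, whatever search direction, line search or inner procedure it uses. Algorithm 3.1 matches this bound up to an absolute factor.

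Let $S_\varepsilon$ be the set of points at which $f$ has a subgradient of norm at most $\varepsilon$.

**Corollary 5.7.** *Let $\varepsilon\le G/512$, $N\ge33G^2/\varepsilon^2$ and $n\ge3N+1$. Let $D_N$ be the infimum of the bounds on $\operatorname{dist}(\hat x,S_\varepsilon)$ that a deterministic method with $N$ exact calls can guarantee for all convex $G$-Lipschitz functions with a minimizer of norm at most $R$. Then*
$$R\,2^{-4096\,\varepsilon\sqrt N/G}\le D_N\le4R\,2^{-\varepsilon\sqrt N/(6G)} .$$

*Proof.* For the upper bound, put $m=\lfloor(\varepsilon/G)\sqrt{N/33}\rfloor$ and $\lambda=2^{1-m}R/\varepsilon$. Theorem 4.2 and (3) give $\operatorname{dist}(x_m,S_\varepsilon)\le\lambda\varepsilon=2^{1-m}R$.

For the lower bound, choose $\lambda$ so that $\log_2\Lambda=4096\,\varepsilon\sqrt N/G$. Theorem 5.6 gives a function with $\|g_\lambda(\hat x)\|>2\varepsilon$. By (5), $\operatorname{dist}(\hat x,S_\varepsilon)\ge\lambda\varepsilon=R/\Lambda$. $\square$

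**Theorem 5.8.** *Let $\sigma\ge512\varepsilon$, $\Lambda=LR/\varepsilon\ge2^{46}$ and*
$$N\le2^{-28}\,\frac{\sigma^2}{\varepsilon^2}\log_2^2\Lambda ,$$
*and let $n$ be sufficiently large in terms of $\Lambda$. For every randomized method with $N$ calls, there are a function and an oracle in Setting B such that $\mathbb E\|\nabla f(\hat x)\|>\varepsilon$. The oracle can be taken to return the value and the gradient of a random convex function with mean $f$.*

*Proof.* Let $\gamma=1/2$, and let $K$ be the largest even integer not exceeding $\log_2^2\Lambda/64$. Then $K\ge\log_2^2\Lambda/128$, $r\le\frac18\log_2\Lambda$ and $\delta=4^{-r}$. Put
$$\alpha=64\varepsilon,\qquad\tau=R/r,\qquad f(x)=\alpha\tau H_K(x/\tau).$$
By Proposition 2.1, $f$ is convex, it has a minimizer of norm $R$, and $\|\nabla f\|\le512\varepsilon$. Since $\kappa=\delta/(6144\,r)$, its gradient is Lipschitz with constant
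$$\frac{16\alpha}{\tau\kappa}=6\cdot2^{20}\,r^24^r\,\frac\varepsilon R\le2^{23+4r}\,\frac\varepsilon R\le L .$$
As $\kappa/16\le\lambda_*$, Lemma 5.3 shows that

$$x/\tau\ \text{is }(K/2+1)\text{-blind}\quad\Longrightarrow\quad\|\nabla f(x)\|>\alpha/32=2\varepsilon. \tag{21}$$

Let $q=(512\varepsilon/\sigma)^2\le1$. At each call, the oracle draws $\xi\in\{0,1\}$ with $\mathbb P(\xi=1)=q$ and returns the value and the gradient of $(\xi/q)f$. The answer is unbiased, and the variance of the gradient is at most $(512\varepsilon)^2/q=\sigma^2$.

The number of calls with $\xi=1$ has mean $Nq\le K/8$. By Markov's inequality, it exceeds $K/2$ with probability at most $1/4$.

Now regard the draws $\xi$ as part of the seed. The given method can be simulated by one that calls the exact oracle only when $\xi=1$, and that outputs the origin if more than $K/2$ such calls would be needed. For uniformly distributed $U$, Lemma 5.5(2) and (21) show that the output of the simulation has gradient norm greater than $2\varepsilon$ with probability at least $3/4$. The two outputs agree with probability at least $3/4$. Hence $\|\nabla f(\hat x)\|>2\varepsilon$ with probability at least $1/2$. Averaging over $U$ completes the proof. $\square$

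**Remark 5.2.** If $\sigma<512\varepsilon$, then $(\sigma/\varepsilon)^2\log^2\Lambda=O(\sqrt\Lambda)$. So Theorems 4.3 and 5.8, together with the lower bound $\Omega(\sqrt\Lambda)$ in (4), determine the complexity in Setting B for every $\sigma\ge0$ and $\Lambda\ge2^{46}$.

**Remark 5.3.** Both theorems for Setting B have versions in which the distance bound is replaced by $f(0)-\min f\le\Delta$, and $\Lambda$ by $L\Delta/\varepsilon^2$, with different absolute constants. For the upper bound, (2) gives $\|v_0\|^2\le2\Delta/\lambda_0$, so it suffices to take $2^m\ge128L\Delta/\varepsilon^2$. For the lower bound, the function in Theorem 5.8 is $512\varepsilon$-Lipschitz, so it suffices to take $R=\Delta/(512\varepsilon)$.

**Remark 5.4.** A point $x$ is $(\rho,\varepsilon)$-stationary in the sense of Goldstein [12] if some convex combination $v$ of subgradients taken within distance $\rho$ of $x$ has norm at most $\varepsilon$. For convex $G$-Lipschitz $f$, this implies
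$$f(z)\ge f(x)-2G\rho+\langle v,z-x\rangle\quad\text{for all }z.$$
Take $z=p_\lambda(x)$ with $\lambda=2G\rho/\varepsilon^2$, and use $f(x)\ge f(z)+\lambda\|g_\lambda(x)\|^2$. This gives $\|g_\lambda(x)\|^2\le\varepsilon^2+\varepsilon\|g_\lambda(x)\|$, and hence $\|g_\lambda(x)\|\le2\varepsilon$. Conversely, $\|g_{\rho/\varepsilon}(x)\|\le\varepsilon$ implies $(\rho,\varepsilon)$-stationarity. By Theorems 4.2 and 5.6, the dimension-free complexity of finding such a point with the exact oracle is $\Theta\big((G/\varepsilon)^2\log^2(R/\rho)\big)$ whenever $\varepsilon\le G/512$ and $R/\rho\ge(2G/\varepsilon)^2$.

## 6. Concluding remarks

In high dimension, and in the parameter ranges stated above, the total cost of meeting the stopping test of a Moreau-Yosida method has order $(G/\varepsilon)^2\log^2(R/(\lambda\varepsilon))$ in the worst case. A method with three stored vectors attains this order, so neither a larger bundle nor a quasi-Newton direction can improve it. The same construction identifies the noise term in the complexity of making the gradient small for smooth stochastic convex problems.

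These are worst-case statements, and they do not compare methods on any particular problem. The absolute constants in the upper and lower bounds are far apart, and the hard function depends on the number of calls. A large dimension is also necessary, since cutting-plane methods [5, 17] meet the test with $O(n\log(2+GR/(\lambda\varepsilon^2)))$ exact calls. It would be of interest to find the sharp constant in the exponent of Corollary 5.7, and the exact order of the complexity in intermediate dimensions.

## References

[1] Z. Allen-Zhu, How to make the gradients small stochastically: Even faster convex and nonconvex SGD, *Advances in Neural Information Processing Systems*, 31 (2018).

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, Lower bounds for non-convex stochastic optimization, *Mathematical Programming*, 199 (2023), 165–214.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Mathematical Programming*, 184 (2020), 71–120.

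[4] V. Charisopoulos and D. Davis, A superlinearly convergent subgradient method for sharp semismooth problems, arXiv:2201.04611, 2022.

[5] S. Chewi, Lectures on optimization, arXiv:2605.07006, 2026.

[6] D. Davis and D. Drusvyatskiy, Complexity of finding near-stationary points of convex functions stochastically, arXiv:1802.08556, 2018.

[7] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth, The complexity of making the gradient small in stochastic convex optimization, *Proceedings of Machine Learning Research*, 99 (2019), 1319–1345.

[8] M. Fukushima, A descent algorithm for nonsmooth convex optimization, *Mathematical Programming*, 30 (1984), 163–175.

[9] M. Fukushima and L. Qi, A globally and superlinearly convergent algorithm for nonsmooth convex minimization, *SIAM Journal on Optimization*, 6 (1996), 1106–1120.

[10] S. Ghadimi and G. Lan, Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework, *SIAM Journal on Optimization*, 22 (2012), 1469–1492.

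[11] J.-L. Goffin, On convergence rates of subgradient optimization methods, *Mathematical Programming*, 13 (1977), 329–347.

[12] A. A. Goldstein, Optimization of Lipschitz continuous functions, *Mathematical Programming*, 13 (1977), 14–22.

[13] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms*, Springer, Berlin, 1993.

[14] R. M. Karp and R. Kleinberg, Noisy binary search and its applications, *Proceedings of the 18th ACM-SIAM Symposium on Discrete Algorithms*, (2007), 881–890.

[15] G. Lan, Y. Ouyang and Z. Zhang, Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization, arXiv:2310.12139, 2023.

[16] Z. Lin and Z. Zhang, Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration, arXiv:2609.11480, 2026.

[17] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

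[18] Yu. Nesterov, How to make the gradients small, *Optima*, 88 (2012), 10–11.

[19] Y. Ou and X. Zhou, A modified scaled memoryless BFGS preconditioned conjugate gradient algorithm for nonsmooth convex optimization, *Journal of Industrial and Management Optimization*, 14 (2018), 785–801.

[20] A. Rakhlin, O. Shamir and K. Sridharan, Making gradient descent optimal for strongly convex stochastic optimization, *Proceedings of the 29th International Conference on Machine Learning*, (2012).

[21] A. I. Rauf and M. Fukushima, A globally convergent BFGS method for nonsmooth convex optimization, *Journal of Optimization Theory and Applications*, 104 (2000), 539–558.

[22] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, 29 (2016).

[23] G. Yuan, Z. Wei and G. Li, A modified Polak-Ribière-Polyak conjugate gradient algorithm for nonsmooth convex programs, *Journal of Computational and Applied Mathematics*, 255 (2014), 86–96.
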